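# Differentially Private Data Release for Distribution Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private distribution testers are designed for a property that is known in advance. We study a curator who publishes one differentially private summary of a sample, after which an analyst decides what to test. For a domain of size $n$, privacy parameter $\xi$ and constant accuracy, we show that
$$\tilde\Theta\big(\min\{s\sqrt n,\;n\}/\xi\big)$$
samples are necessary and sufficient for one release to serve every property testable with $s$ samples. In particular, serving the properties testable with $\tilde O(\sqrt n)$ samples takes $\Theta(n/\xi)$ samples, as many as privately learning the distribution. For properties whose testers withstand mixing with the uniform distribution, the answer drops to $\tilde\Theta(\sqrt{ns}/\xi)$. Both upper bounds are attained by the ordinary Laplace histogram. The lower bounds hold for every mechanism, including under approximate privacy.

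## 1 Introduction

Many properties of a distribution over $[n]$ can be tested with far fewer than $n$ samples. Aliakbarpour, Diakonikolas and Rubinfeld [ADR17] showed that differential privacy adds little to this cost for identity and closeness testing. They also recorded a generic method, found in [CDK17] as well, that makes any $s$-sample tester $\xi$-private with $O(s/\xi)$ samples. In this sense sublinear testing always survives privacy.

These methods need the hypothesis before the noise is added. For example, the identity tester of [ADR17] first passes each raw sample through a map that depends on the reference distribution. Sensitive data are often used in the opposite order: a curator publishes a sanitized summary, and other people later bring their own hypotheses. The curator could serve all of them by privately learning the distribution, with $\Theta(n/\xi)$ samples. We ask whether a sublinear sample suffices when the analysts only want to run sublinear tests.

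**Our Contributions** We answer this question for all $s$, up to polylogarithmic factors. For constant accuracy and $s\le n$, the costs are as follows.

| What the curator knows | Samples | Source |
|---|---|---|
| The property itself | $O(s/\xi)$ | [ADR17, CDK17] |
| That it is testable with $s$ samples from $p$ | $\tilde\Theta(\min\{s\sqrt n,n\}/\xi)$ | Theorem 5.2 |
| That it is testable with $s$ samples from $(p+U_n)/2$ | $\tilde\Theta(\sqrt{ns}/\xi)$ | Theorem 5.3 |

The second row is our main result. We construct a property that is testable with $\tilde O(\sqrt n)$ samples, such that any release serving all of its relabelings needs $\Omega(n/\xi)$ samples. This lower bound loses no logarithms. It places no restriction on the form of the release or on the analyst's running time.

The third row gives a broad class where sublinearity does survive. It includes tolerant testers and shape restrictions such as monotonicity. For constant $\xi$, a test in this class that uses $n^{1-c}$ samples can be carried out from a noisy histogram of $\tilde O(n^{1-c/2})$ samples.

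The results concern sample complexity. We do not claim that our analysts are computationally efficient, and we have not optimized constants or logarithms.

**Technical Overview** For the upper bounds, the analyst forms an unbiased estimate of the tester's acceptance probability. Bounding each of its derivatives separately gives $s\sqrt n$. After mixing with the uniform distribution, Parseval's identity controls all the derivatives together and gives $\sqrt{ns}$.

The lower bound starts from the fact that an event of probability $1/s$, spread over the domain, is easy to see in raw samples but is lost in the privacy noise. This alone proves nothing about property testing, where the two cases must differ on a constant fraction of the mass. We therefore let a rare event carry a secret, and we share the secret repeatedly down a tree until it affects almost all of the mass. The tester reads the secret at the root and checks consecutive layers against each other using collisions. The layers are weighted so that each is just heavy enough for this check.

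To rule out every release, we expand the *square root* of its output density in the Efron–Stein decomposition. Privacy forces most of the weight onto sets that meet each layer sparsely. The curator does not know how the tree is labeled, so these sets land in random positions. The union of two such sets reveals nothing about the secret, and squaring the expansion finishes the proof.

**Related Work** Private testing of a known property is studied in [CDK17, ADR17, ASZ18, Zha21]. The closest predecessor of our lower bound is the separation between interactive and non-interactive mechanisms of Dwork, McSherry, Nissim and Smith [DMNS06]. They show that answering a random counting query from a release needs a number of records polynomial in the domain size. This corresponds to $s=O(1)$, and our use of a random mask follows their idea. We know of no earlier bounds for general properties as $s$ grows. Privately generating even one synthetic sample takes $\Omega(n/\xi)$ records [RSSS21], but that bound does not apply to other kinds of release, as Theorem 3.2 shows.

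Noisy histograms have been used for chi-squared tests [GLRV16], uniformity testing [AJM20] and symmetric statistics [GKKM22, WP24]. Unbiased post-processing of Laplace noise is developed in [CDD+25, HIPS26]. Theorem 3.1 applies that deconvolution idea to a subsampled tester. Our conversion of Laplace noise to Poisson noise is in the spirit of the signed-kernel reductions of [LBP24].

Our hard property uses packed secret sharing [Sha79, FY92]. Iterated secret sharing was used in [BFLR20] to separate tolerant from ordinary testing of strings. Bounding the degree of an amplitude and then squaring is the polynomial method of quantum query complexity [BBC+01]. The recursion in Lemma 4.1(c) is the usual threshold calculation for concatenated codes [AB08].

## 2 Preliminaries

**Notation and Basic Definitions.** A property $\mathcal P$ is a set of distributions over $[n]$, and $U_n$ is the uniform distribution. A distribution is *$\epsilon$-far* from $\mathcal P$ if its $\ell^1$-distance to $\mathcal P$ is at least $\epsilon$. An *$\epsilon$-tester* accepts members of $\mathcal P$ and rejects $\epsilon$-far distributions, each with probability at least $2/3$. For a vector $\lambda$, we write $\mathrm{Poi}(\lambda)$ for a vector of independent Poisson counts, which we identify with a multiset. Throughout, $n\ge2$, the parameters $\epsilon,\xi$ lie in $(0,1]$, $\delta\in[0,1]$, and $C$ denotes a sufficiently large absolute constant.

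**Differential Privacy.** An algorithm $\mathcal M$ on $[n]^m$ is *$(\xi,\delta)$-private* if
$$\Pr[\mathcal M(X)\in E]\le e^\xi\Pr[\mathcal M(X')\in E]+\delta$$
for every event $E$ and all inputs $X,X'$ that differ in one sample. When $\delta=0$ we say *$\xi$-private*, and we read $s/\delta$ as $\infty$. We call such an algorithm a *release*.

**Definition 2.1.** A release $\mathcal M$ *supports* $\mathcal P$ at accuracy $\epsilon$ if there is a randomized map $\mathcal A$, the analyst, such that $\mathcal A\circ\mathcal M$ is an $\epsilon$-tester for $\mathcal P$.

The success probability is required for each property separately, which makes lower bounds stronger. To answer any $k$ fixed tests simultaneously, the curator can publish $O(\log k)$ releases on disjoint samples at no further privacy cost.

For an algorithm $\mathcal M$ on $m$ samples, define $\mathcal M^\circ$ on multisets of any size as follows. It pads its input to size $m$ with copies of $1$ if necessary, and runs $\mathcal M$ on $m$ elements drawn without replacement. The next lemma is proved in Appendix A.

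**Lemma 2.2.** The output of $\mathcal M^\circ$ on $\mathrm{Poi}(10mp)$ is within total variation distance $0.02$ of the output of $\mathcal M$ on $m$ samples from $p$. If $\mathcal M$ is $(\xi,\delta)$-private, then $\mathcal M^\circ$ satisfies the same inequality for multisets that differ by adding or removing one element.

## 3 Testing from the Laplace Histogram

Both of our upper bounds use the following release.

> **Algorithm 1: Laplace-Histogram$(m,\xi)$**
> 1. Take $100m$ samples from $p$, and draw $N\sim\mathrm{Poi}(m)$.
> 2. Let $X_i$ count the occurrences of $i$ among the first $\min\{N,100m\}$ samples.
> 3. Draw independent integers $Z_1,\dots,Z_n$ with $\Pr[Z_i=k]\propto e^{-\xi|k|/2}$.
> 4. Publish $Y=X+Z$.

For each $N$, changing one sample moves $X$ by at most $2$ in $\ell^1$. So the release is $\xi$-private.

### 3.1 Arbitrary Testers

**Theorem 3.1.** If $s\le\sqrt n$ and $m\ge Cs\sqrt n/\xi$, then Algorithm 1 supports, at accuracy $\epsilon$, every property that has an $s$-sample $\epsilon$-tester. If $m\ge C(n/\epsilon^2+n/(\epsilon\xi))$, it supports every property at accuracy $\epsilon$.

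The analyst estimates the probability that the tester accepts a random subsample of the raw data. Each of the $n$ noise variables perturbs this estimate by about $s/(\xi m)$. The proof is in Appendix B.

### 3.2 Testers that Withstand Uniform Noise

For $\gamma\in(0,1)$, a *$\gamma$-smooth $\epsilon$-tester* decides whether $p\in\mathcal P$ or $p$ is $\epsilon$-far, with probability $2/3$, from samples of $(1-\gamma)p+\gamma U_n$.

**Theorem 3.2.** If $m\ge C\big(s+\xi^{-1}\sqrt{ns\log n/\gamma}\big)$, then Algorithm 1 supports, at accuracy $\epsilon$, every property that has an $s$-sample $\gamma$-smooth $\epsilon$-tester.

The analyst adds further noise, so that the total noise looks like extra samples from $U_n$. The analyst then extrapolates from this large amount of uniform noise to the amount that the tester expects. The proof is in Appendix C.

Two general classes of testers are smooth.

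*Tolerant testers.* Mixing moves $p$ by at most $2\gamma$. So an $\epsilon$-tester that also accepts distributions within $2\gamma$ of $\mathcal P$ is a $\gamma$-smooth $(\epsilon+2\gamma)$-tester.

*Shape restrictions.* Suppose $\mathcal P$ is closed under applying a nonnegative nondecreasing function to the probabilities and renormalizing. Monotonicity in any partial order, unimodality and being a $k$-histogram are examples. Then every $(\epsilon/4)$-tester is a $\frac12$-smooth $\epsilon$-tester. Indeed, $p\in\mathcal P$ implies $(p+U_n)/2\in\mathcal P$. Conversely, suppose $(p+U_n)/2$ is at distance less than $\epsilon/4$ from some $q\in\mathcal P$. Then $(2q-U_n)_+$ is at distance less than $\epsilon/2$ from $p$, so its normalization is a member of $\mathcal P$ at distance less than $\epsilon$.

For example, with the testers of [ADK15] and constant $\epsilon$, one histogram of $\tilde O(n^{3/4}/\xi)$ samples supports monotonicity and unimodality under every linear ordering of the domain.

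## 4 A Testable Property from Repeated Secret Sharing

### 4.1 The Construction

For $j\ge0$, let $\mathbb F_j$ be a field whose order is a power of two with
$$100(j+1)^2\le|\mathbb F_j|<200(j+1)^2.$$
Put $d_j=|\mathbb F_j|-1$. For $j\ge1$ we have $|\mathbb F_j|\le|\mathbb F_{j-1}|^2$, so we can fix an injection $\iota_j:\mathbb F_j\to\mathbb F_{j-1}^2$.

Consider a forest with node set $V=V_0\cup\dots\cup V_J$, where $J\ge1$. The layer $V_J$ consists of the roots, and $1\le|V_J|<d_{J+1}$. For $j\ge1$, a node $v\in V_j$ has one child $vc\in V_{j-1}$ for each nonzero $c\in\mathbb F_j$. Let $K=|V_0|$ be the number of leaves. Then $|V_j|\le399^{-j}K$, so $J=O(\log K)$. For any large target $K^*$, we can choose $J$ and $|V_J|$ so that $K^*/2\le K\le K^*$.

Let $\Sigma_j$ be the additive group of polynomials of degree at most three over $\mathbb F_j$. The *value* of a polynomial is
$$\mathrm{val}(a_0+a_1x+a_2x^2+a_3x^3)=(a_0,a_1).$$
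A labeling $z$ assigns a polynomial $z_v\in\Sigma_j$ to each $v\in V_j$. It is *valid with secret $b\in\{0,1\}$* if every root has value $(b,0)$ and
$$\mathrm{val}(z_{vc})=\iota_j(z_v(c))\qquad\text{for all }j\ge1,\ v\in V_j,\ c\in\mathbb F_j\setminus\{0\}.\tag{1}$$
Let $z^b$ be the random valid labeling with secret $b$ in which every node chooses $a_2,a_3$ uniformly and independently.

Given $S\subseteq V$, call a node *marked by $S$* if it lies in $S$ or has at least two marked children. Call $S$ *safe* if it marks no root. Put $\rho_j=10^{-8}(j+1)^{-4}$.

**Lemma 4.1.**

(a) Any two valid labelings with different secrets differ on at least $0.98K$ leaves.

(b) If $S$ and $S'$ are safe, then $z^0$ and $z^1$ have the same distribution when restricted to $S\cup S'$.

(c) Suppose $|S\cap V_j|\le\rho_j|V_j|$ for all $j$. If $\tau$ is a uniformly random permutation of $V$ that preserves each layer, then $\tau(S)$ is safe with probability at least $1-10^{-4}$.

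The proof is in Appendix D.

We now turn labelings into distributions over
$$\mathcal X=\{(v,\sigma):0\le j\le J,\ v\in V_j,\ \sigma\in\Sigma_j\},$$
a set of size $O(K)$. Fix layer weights $w_j\ge0$ that sum to one, with $w_0\ge0.99$. For $v\in V_j$ put $w(v)=w_j/|V_j|$. Let $q_z$ be the distribution that gives mass $w(v)$ to $(v,z_v)$ for each $v$, and define
$$\mathcal Q=\{q_z:z\text{ is valid with secret }0\}.$$
By Lemma 4.1(a), $q_z$ is $1$-far from $\mathcal Q$ whenever $z$ is valid with secret $1$.

Our main choice is the *graded weights*
$$w_j=(j+1)^{-8}\sqrt{|V_j|/K}\quad(j\ge1),\qquad w_0=1-\sum_{j\ge1}w_j\ge0.99.\tag{2}$$

### 4.2 The Tester

A *conflict* is any of the following:

- an element $(v,\sigma)$ where $v$ is a root and $\mathrm{val}(\sigma)\ne(0,0)$;
- two elements $(v,\sigma),(v,\sigma')$ with $\sigma\ne\sigma'$;
- two elements $(v,\sigma),(vc,\sigma')$ that violate (1).

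> **Algorithm 2: Forest-Test$(\epsilon)$**
> 1. Set $\Gamma=|\Sigma_J|$, $\eta=\epsilon/(20(J+1))$ and $t=100\,\Gamma^3\sqrt K/\eta^2$.
> 2. For each layer $j$, map a sample $(v,\sigma)$ to $v$ if $v\in V_j$, and to $*$ otherwise. Test identity to the distribution with mass $w(v)$ on each $v\in V_j$ and $1-w_j$ on $*$. Use distance $\eta w_j$ and error probability $1/(100(J+1))$. Reject if any of these tests rejects.
> 3. Draw $\mathrm{Poi}(t)$ fresh samples, stopping at $100t$. Reject if they contain a conflict.
> 4. Otherwise accept.

**Theorem 4.2.** With the graded weights, Algorithm 2 is an $\epsilon$-tester for $\mathcal Q$ that uses $O(\epsilon^{-2}\sqrt K\log^{26}K)$ samples.

By (2), layer $j$ receives about $\sqrt{|V_j|}$ samples, up to logarithmic factors. This is enough to find one of many disjoint conflicts. If there are few disjoint conflicts, we can discard the subtrees below them and complete the rest to a valid labeling. The proof is in Appendix E.

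## 5 Lower Bounds for All Releases

We spread each layer over a large part of $[n]$ and then relabel the domain. Let
$$N_j=\left\lfloor\frac{n}{2(j+1)^2|\Sigma_j||V_j|}\right\rfloor,\qquad I_j=V_j\times[N_j],\qquad I=\bigcup_jI_j.$$
Recall that $|\Sigma_j|=O((j+1)^8)$ and $|V_j|\le399^{-j}K$. So there is an absolute constant $C_0$ such that $K\le n/C_0$ implies
$$N_j\ge1\quad\text{and}\quad|I_j|=\Omega\big(n/(j+1)^{10}\big)\qquad\text{for all }j.\tag{3}$$
There are fewer than $n$ triples $(v,i,\sigma)$ with $(v,i)\in I_j$ and $\sigma\in\Sigma_j$ for some $j$. We identify them with distinct elements of $[n]$.

A *key* $(\tau,g)$ consists of a layer-preserving permutation $\tau$ of $V$ and a mask $g_{v,i}\in\Sigma_j$ for each $j$ and each $(v,i)\in I_j$. It defines a map $\pi:[n]\to\mathcal X$ by
$$\pi(v,i,\sigma)=(\tau(v),\ \sigma-g_{v,i}),$$
with the unused elements of $[n]$ sent to one fixed element of $\mathcal X$. Define
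$$\mathcal P_{\tau,g}=\{p:\pi(p)\in\mathcal Q\}.$$
These properties are all relabelings of one another.

The distance from $p$ to $\mathcal P_{\tau,g}$ equals the distance from $\pi(p)$ to $\mathcal Q$. One inequality holds because $\pi$ cannot increase distances. For the other, $\pi$ is onto, so we can add or remove the required mass within each fiber. Hence any $\epsilon$-tester for $\mathcal Q$ gives one for $\mathcal P_{\tau,g}$ with the same number of samples.

**Theorem 5.1.** Let $K\le n/C_0$. If a $(\xi,\delta)$-private release on $m$ samples supports every $\mathcal P_{\tau,g}$ at accuracy $1$, then
$$\sum_{j=0}^J\frac1{|V_j|}\left((j+1)^{14}\,\frac{\xi^2m^2w_j^2}{n}+(j+1)^4\,\delta mw_j\right)=\Omega(1).$$

The proof is in Appendix F. Our main results follow from two choices of the weights.

**Theorem 5.2.** Fix $\epsilon\in(0,1]$, and let $s$ and $n$ be sufficiently large in terms of $\epsilon$. Let $R$ be the least sample size of a $(\xi,\delta)$-private release that supports, at accuracy $\epsilon$, every property with an $s$-sample $\epsilon$-tester.

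(a) If $s\le\sqrt n$, then
$$\Omega\left(\frac{1}{\log^{27}s}\min\left\{\frac{s\sqrt n}{\xi},\frac s\delta\right\}\right)\le R\le O\left(\min\left\{\frac{s\sqrt n}{\xi},\frac s\delta\right\}\right).$$

(b) If $s\ge\sqrt n\log^{27}n$ and $\delta\le\xi/\sqrt n$, then $R=\Theta(n/\xi)$.

Both lower bounds already hold for the relabelings of a single property.

**Proof.** Publishing $s$ randomly chosen records out of $\lceil s/\delta\rceil$ is $(0,\delta)$-private. This and Theorem 3.1 give the upper bounds.

For the lower bounds, use the graded weights, which satisfy $w_j\le(j+1)^{-8}\sqrt{|V_j|/K}$ for every $j\ge0$. Support at accuracy $\epsilon$ implies support at accuracy $1$. So Theorem 5.1 gives $\xi^2m^2/(nK)+\delta m/\sqrt K=\Omega(1)$, that is,
$$m=\Omega\big(\sqrt K\cdot\min\{\sqrt n/\xi,\ 1/\delta\}\big).$$
Take $K=\Theta(s^2/\log^{54}s)$ for (a), and take $K$ between $n/(2C_0)$ and $n/C_0$ for (b). In both cases Theorem 4.2 shows that each $\mathcal P_{\tau,g}$ has an $s$-sample $\epsilon$-tester. $\square$

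**Theorem 5.3.** Fix $\epsilon\in(0,1]$, and let $s\le n$ be sufficiently large in terms of $\epsilon$. Let $R'$ be the least sample size of a $(\xi,\delta)$-private release that supports, at accuracy $\epsilon$, every property with an $s$-sample $\frac12$-smooth $\epsilon$-tester. Then
$$\Omega\left(\min\left\{\frac{\sqrt{ns}}{\xi},\frac s\delta\right\}\right)\le R'\le O\left(\min\left\{\frac{\sqrt{ns\log n}}{\xi},\frac s\delta\right\}\right).$$

**Proof.** The upper bound follows from Theorem 3.2 and from publishing $s$ records, which the analyst can mix with uniform samples.

For the lower bound, take $w_0=1$ and all other weights zero. With $O(K/\epsilon^2)$ samples from $(p+U_n)/2$, we can learn its image on $\mathcal X$ to distance $\epsilon/10$. Since $\pi(U_n)$ is known, this determines $\pi(p)$ to distance $\epsilon/5$. So for a suitable $K=\Theta(\epsilon^2s)$ with $K\le n/C_0$, each $\mathcal P_{\tau,g}$ has an $s$-sample smooth tester. Theorem 5.1 gives $\xi^2m^2/(nK)+\delta m/K=\Omega(1)$, as required. $\square$

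Combining the upper and lower bounds also gives a statement that does not involve privacy. Even *known, uniform* noise can nearly square the sample complexity of testing.

**Corollary 5.4.** For fixed $\epsilon$, there is a property that is $\epsilon$-testable with $\tilde O(\sqrt n)$ samples, but whose $\gamma$-smooth $\epsilon$-testers all need $\Omega(\gamma n/\log n)$ samples.

**Proof.** Take the property from Theorem 5.2(b). An $s$-sample smooth tester for it gives one for each relabeling. Theorems 3.2 and 5.2(b), with $\xi=1$ and $\delta=0$, then give $s+\sqrt{ns\log n/\gamma}=\Omega(n)$. $\square$

## Appendix A: General Techniques

**Proof of Lemma 2.2.** The multiset $\mathrm{Poi}(10mp)$ has fewer than $m$ elements with probability at most $e^{-4m}<0.02$. Otherwise, the $m$ selected elements are independent samples from $p$.

For privacy, compare a multiset $X$ with $X+x$. If $|X|<m$, the padded multisets differ in at most one element. If $|X|\ge m$, draw an ordered $m$-tuple from $X+x$. If it contains the added element, replace that element by a random unused element of $X$. The result is a uniform ordered $m$-tuple from $X$. In both cases the two inputs to $\mathcal M$ are coupled to differ in at most one sample. $\square$

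**Poisson variance formulas.** Let $f$ be a bounded function on $\mathbb N^n$, let $X\sim\mathrm{Poi}(\lambda)$, and put $\Phi(\lambda)=\mathbf E f(X)$. We use two standard facts:
$$\mathbf{Var}f(X)\le\sum_i\lambda_i\,\mathbf E\big(f(X+e_i)-f(X)\big)^2,\tag{4}$$
$$\mathbf{Var}f(X)=\sum_{\alpha\in\mathbb N^n\setminus\{0\}}\frac{\lambda^\alpha}{\alpha!}\big(\partial^\alpha\Phi(\lambda)\big)^2\qquad\text{if all }\lambda_i>0.\tag{5}$$
The first is the Poisson Poincaré inequality. The second is Parseval's identity for the Charlier polynomials.

**Signed distributions.** We identify a summable signed sequence on $\mathbb N$ with its generating series in a variable $u$. Its norm is the sum of the absolute values of its coefficients, so $\|AB\|\le\|A\|\|B\|$. Multiplying series corresponds to adding independent counts. For $T:\mathbb N^n\to[0,1]$, define the multilinear form
$$T[A_1,\dots,A_n]=\sum_{x\in\mathbb N^n}T(x)\prod_i(\text{coefficient of }u^{x_i}\text{ in }A_i).$$
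Its absolute value is at most $\prod_i\|A_i\|$.

For $0<a\le1/4$, let $B=1-a+au$. Then $\|B\|=1$ and $\|B-1\|=2a$, so $B$ is invertible with $\|B^{-1}-1\|\le4a$. It follows that
$$\|B^k-1\|\le e^{4a|k|}-1\quad(k\in\mathbb Z),\qquad\qquad\mathbf E\,B^{\mathrm{Poi}(\lambda)}=e^{a\lambda(u-1)}.\tag{6}$$

In Appendices B and C we treat the counts $X$ in Algorithm 1 as exactly $\mathrm{Poi}(mp)$. This changes probabilities by at most $\Pr[N>100m]\le0.01$. Given an $s$-sample tester $\mathcal T$, we let $T(x)$ be the acceptance probability of $\mathcal T^\circ$ on the multiset $x$, and we put $F(\lambda)=\mathbf E\,T(\mathrm{Poi}(\lambda))$.

## Appendix B: Proof of Theorem 3.1

By Lemma 2.2, $F(10sp)\ge0.64$ when $p\in\mathcal P$, and $F(10sp)\le0.36$ when $p$ is $\epsilon$-far. We give an unbiased estimator of $F(10sp)$ with variance at most $10^{-3}$. By Chebyshev's inequality, comparing it with $1/2$ then gives a tester.

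Set $a=10s/m$, so that $a\le10\xi/(C\sqrt n)$. By (6),
$$\mathbf E\|B^{Z_i}-1\|^2\le16a^2\,\mathbf E\big[Z_i^2e^{8a|Z_i|}\big]=O(a^2/\xi^2).$$
Hence $D=\mathbf E B^{Z_i}$ satisfies $\|D-1\|\le1/2$, and it has an inverse of norm at most $2$. The series $E_i=B^{Z_i}D^{-1}-1$ are independent, have mean zero, and satisfy $\mathbf E\|E_i\|^2=O(a^2/\xi^2)$.

The analyst computes
$$G=T\big[B^{Y_1}D^{-1},\dots,B^{Y_n}D^{-1}\big]=T\big[B^{X_1}(1+E_1),\dots,B^{X_n}(1+E_n)\big].$$
Condition on $X$, and expand by multilinearity according to the set $S$ of coordinates in which $E_i$ is chosen. The terms are orthogonal. The term for $S$ is at most $\prod_{i\in S}\|E_i\|$ in absolute value, because $\|B^{X_i}\|=1$. Therefore
$$\mathbf E[G\mid X]=f(X):=T[B^{X_1},\dots,B^{X_n}],\qquad\mathbf{Var}[G\mid X]\le\big(1+O(a^2/\xi^2)\big)^n-1=O(C^{-2}).$$

The quantity $f(X)$ is the mean of $T$ when each element of $X$ is kept independently with probability $a$. So $\mathbf Ef(X)=F(10sp)$, and adding one element changes $f$ by at most $a$. By (4),
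$$\mathbf{Var}f(X)\le a^2m=100s^2/m\le100/C,$$
where we used $s\le\sqrt n$. Thus $\mathbf{Var}\,G\le10^{-3}$ for large $C$.

For the second statement, $\mathbf E\|Y/m-p\|_1\le\sqrt{n/m}+O(n/(\xi m))\le\epsilon/20$. The analyst accepts if $Y/m$ is at distance less than $\epsilon/2$ from $\mathcal P$. By Markov's inequality this is correct with probability at least $0.9$. $\square$

## Appendix C: Proof of Theorem 3.2

**Lemma C.1.** There are a number $\mu=O(\xi^{-2}\log n)$ and an integer random variable $W$, independent of $Z_i$, such that $Z_i+W$ is within total variation distance $1/(100n)$ of $\mathrm{Poi}(\mu)$.

**Proof.** Put $\theta=e^{-\xi/2}$ and $\kappa=\theta/(1-\theta)^2$, so that $1\le\kappa\le4/\xi^2$. Write $\Delta f(k)=f(k+1)-2f(k)+f(k-1)$. Let $L$ be the mass function of $Z_i$. Then $L-\kappa\Delta L$ vanishes away from $0$ and sums to one, so it is the point mass at $0$.

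Let $P$ be the mass function of $\mathrm{Poi}(\mu)$ on $\mathbb Z$, where $\mu\ge1$, and put $\tilde P=P-\kappa\Delta P$. Then $L*\tilde P=P$. The function $\tilde P$ vanishes below $-1$, and for $k\ge0$,
$$\tilde P(k-1)=P(k)\left(\frac k\mu-\kappa\,\frac{(k-\mu)^2-k}{\mu^2}\right).$$
This is nonnegative when $|k-\mu|\le\mu/(2\sqrt\kappa)$. Let $M\sim\mathrm{Poi}(\mu)$. By Cauchy–Schwarz and the Chernoff bound, the negative part of $\tilde P$ has mass
$$\omega\le\frac{\kappa}{\mu^2}\,\mathbf E\Big[(M-\mu)^2\,\mathbf 1\{|M-\mu|>\mu/(2\sqrt\kappa)\}\Big]\le\frac{2\kappa}{\mu}\sqrt{2e^{-\mu/(12\kappa)}}.$$
This is at most $1/(100n)$ when $\mu$ is a large constant times $\kappa\log n$. Give $W$ the law $\tilde P_+/(1+\omega)$, which is within $\ell^1$-distance $2\omega$ of $\tilde P$. Convolving with $L$ proves the lemma. $\square$

The analyst adds an independent copy of $W$ to each $Y_i$. Up to total variation distance $0.01$, the result is $Y'\sim\mathrm{Poi}(\lambda)$ with $\lambda_i=mp_i+\mu$. Set
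$$a=\frac{10s(1-\gamma)}{m},\qquad b=\frac{10s\gamma}{n}-a\mu,\qquad\Lambda_i=a\lambda_i+b=10s\Big((1-\gamma)p_i+\frac\gamma n\Big).$$
Let $\mathcal T$ be the smooth tester. As in Appendix B, it suffices to estimate $F(\Lambda)$ without bias and with variance at most $10^{-3}$. The analyst computes
$$G(Y')=T\big[B^{Y'_1}e^{b(u-1)},\dots,B^{Y'_n}e^{b(u-1)}\big].$$
This is a bounded function on $\mathbb N^n$ that does not depend on $p$. By (6), for all $\lambda'$ near $\lambda$,
$$\mathbf E\,G(\mathrm{Poi}(\lambda'))=F(a\lambda'+b\mathbf 1).$$
In particular $G(Y')$ is unbiased. Applying (5) to $G$ gives
$$\mathbf{Var}\,G(Y')=\sum_{\alpha\ne0}\frac{(a^2\lambda)^\alpha}{\alpha!}\big(\partial^\alpha F(\Lambda)\big)^2.$$
The assumption on $m$ ensures that $a\le10^{-3}$ and $a^2\mu\le10^{-3}\cdot10s\gamma/n$. Hence
$$a^2\lambda_i=a\cdot10s(1-\gamma)p_i+a^2\mu\le10^{-3}\Lambda_i\qquad\text{for every }i.$$
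Comparing term by term with (5) applied to $T$, we conclude that
$$\mathbf{Var}\,G(Y')\le10^{-3}\,\mathbf{Var}\,T(\mathrm{Poi}(\Lambda))\le10^{-3}.\qquad\square$$

## Appendix D: Proof of Lemma 4.1

**(a)** Suppose a node of $V_j$ with $j\ge1$ has different values in two valid labelings. Its two polynomials are then distinct, so they agree at no more than three points. Since $\iota_j$ is injective, at least $d_j-3$ of its children have different values. All roots have different values, so the fraction of leaves with different values is at least
$$\prod_{j\ge1}\Big(1-\frac3{d_j}\Big)\ge1-\sum_{j\ge1}\frac{3}{99(j+1)^2}\ge0.98.$$

**(b)** Call a node *exposed* if it lies in $S\cup S'$ or has at least three exposed children. By induction on the layer, every exposed node is marked by $S$ or by $S'$. Indeed, among three exposed children, two are marked by the same set. Hence no root is exposed.

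Let the *view* of a node be the collection of labels of the nodes of $S\cup S'$ in its subtree. We claim that if $v$ is not exposed, then the law of its view, when the subtree is generated from a given value of $v$, does not depend on that value.

For an unexposed leaf, the view is empty. For an unexposed internal node $v$, we have $v\notin S\cup S'$, so its view consists of the views of its children. These are independent given the children's values. By induction, only the values of the exposed children affect their law, and there are at most two such children. For distinct nonzero $c,c'$, the linear map
$$(a_2,a_3)\mapsto(a_2c^2+a_3c^3,\ a_2c'^2+a_3c'^3)$$
is invertible. So $(z_v(c),z_v(c'))$ is uniform whatever the value of $v$. This proves the claim. Applying it to the roots, whose trees are independent, proves (b).

**(c)** Define a *witness* for $v$ to be either $\{v\}$ or the union of witnesses for two distinct children of $v$. A node is marked by a set exactly when that set contains one of its witnesses.

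In each layer, $\tau(S)$ is a uniformly random subset of a fixed size at most $\rho_j|V_j|$, and the layers are independent. So for every $A\subseteq V$,
$$\Pr[A\subseteq\tau(S)]\le\prod_j\rho_j^{|A\cap V_j|}.$$
By a union bound over witnesses, a node of $V_j$ is marked with probability at most $x_j$, where
$$x_0=\rho_0,\qquad x_j=\rho_j+\binom{d_j}{2}x_{j-1}^2.$$
We show by induction that $x_j\le2\rho_j$. If $x_{j-1}\le2\rho_{j-1}\le32\rho_j$, then
$$\binom{d_j}{2}x_{j-1}^2\le2\cdot10^4(j+1)^4\cdot1024\,\rho_j^2\le\rho_j.$$
There are fewer than $200(J+2)^2$ roots. So some root is marked with probability at most $400(J+2)^2\rho_J<10^{-4}$. $\square$

## Appendix E: Proof of Theorem 4.2

For every $j\le J$, each of $|\Sigma_j|$, $d_j$ and $(j+1)^8$ is at most $\Gamma$, and $\Gamma=O(\log^8K)$. By (2),
$$w_j\ge\frac1\Gamma\sqrt{\frac{|V_j|}K},\qquad w(v)\ge\frac1{\Gamma\sqrt{K|V_j|}}\quad(v\in V_j).\tag{7}$$

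**Sample complexity.** Valiant and Valiant [VV17] show that identity to a known distribution $q$ can be tested at $\ell^1$-distance $\alpha$ with
$$O\big(1/\alpha+\|q^{-\max}\|_{2/3}/\alpha^2\big)$$
samples, where $q^{-\max}$ is $q$ without its largest entry. For layer $j$ in Step 2, this norm is at most the norm obtained by removing $*$, which is $w_j\sqrt{|V_j|}$. By (7), the cost is $O(\sqrt{|V_j|}/(\eta^2w_j))=O(\Gamma\sqrt K/\eta^2)$. After amplifying and summing over the layers, Step 2 uses $O(t)$ samples. The total is $O(t)=O(\epsilon^{-2}\sqrt K\log^{26}K)$.

**Completeness.** If $p\in\mathcal Q$, then Step 2 passes with probability at least $0.99$, and the support of $p$ contains no conflict.

**Soundness.** Suppose $p$ is accepted with probability more than $1/3$. We show that its distance to $\mathcal Q$ is less than $\epsilon$. Write $p(v)=\sum_\sigma p(v,\sigma)$. Step 2 forces
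$$\sum_{v\in V_j}|p(v)-w(v)|\le\eta w_j\qquad\text{for every }j.\tag{8}$$
Call an element $(v,\sigma)$ *visible* if $p(v,\sigma)\ge\eta w(v)/\Gamma$. A node with $p(v)\ge w(v)/2$ has a visible element. So by (8), at most a $2\eta$ fraction of each layer has no visible element.

Choose a maximal family of conflicts that consist of visible elements and involve pairwise disjoint sets of nodes. We claim that it involves at most $\eta|V_j|$ nodes of each layer $V_j$.

Otherwise, more than $\eta|V_j|/2$ of its conflicts touch $V_j$, and in particular at least one does. All nodes of these conflicts lie in layers of size at most $\Gamma|V_j|$. Ignore the cap in Step 3, which matters with probability at most $0.01$. By (7), each element of these conflicts is drawn a Poisson number of times with mean at least
$$\frac{t\eta}{\Gamma^3\sqrt{K|V_j|}}=\frac{100}{\eta\sqrt{|V_j|}}=:x.$$
So the conflicts appear independently, each with probability at least $(1-e^{-x})^2$. If $x\ge5$, a single one appears with probability at least $0.98$. If $x<5$, then $1-e^{-x}\ge x/6$, and all of them are missed with probability at most $\exp(-\eta|V_j|x^2/72)<0.02$. Either way $p$ is rejected with probability at least $0.97$. This contradiction proves the claim.

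Call a node *bad* if it has no visible element or is involved in the maximal family. At most a $3\eta$ fraction of each layer is bad. Call a node *clean* if neither it nor any of its ancestors is bad. Nodes in the same layer have isomorphic subtrees, so at most a $3\eta(J+1)$ fraction of each layer is not clean.

By maximality, there is no conflict among the visible elements at clean nodes. So each clean node $v$ has a unique visible element $(v,z_v)$, these labels satisfy (1), and clean roots have value $(0,0)$. The clean set is closed under taking ancestors. We can therefore extend $z$, from the roots downward, to a valid labeling with secret $0$.

At a clean node, the invisible elements have total mass at most $\eta w(v)$. Using (8),
$$\sum_v\min\{p(v,z_v),w(v)\}\ge\sum_{v\text{ clean}}\big(w(v)-|p(v)-w(v)|-\eta w(v)\big)\ge1-3\eta(J+1)-2\eta.$$
Thus $\|p-q_z\|_1\le10\eta(J+1)<\epsilon$. $\square$

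## Appendix F: Proof of Theorem 5.1

Let $\mathcal M$ be the release. It has finitely many inputs, so all of its output laws have densities with respect to one measure. We use $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms with respect to that measure.

**The hard instances.** Let $H=(H_{v,i})$ be uniform in the group $\mathcal G=\prod_j\Sigma_j^{I_j}$. Let $p_H$ give mass $w_j/|I_j|$ to the element $(v,i,H_{v,i})$, for each $j$ and each $(v,i)\in I_j$. Let $y$ be the output of $\mathcal M^\circ$ on $\mathrm{Poi}(10mp_H)$, and let $Q_H$ be its density given $H$.

For $b\in\{0,1\}$, draw $z^b$ and a uniform layer-preserving permutation $\tau$, independently of each other and of $(H,y)$. Define the mask
$$g^b_{v,i}=H_{v,i}-z^b_{\tau(v)}.$$
Under the key $(\tau,g^b)$ we have $\pi(p_H)=q_{z^b}$. So $p_H$ belongs to $\mathcal P_{\tau,g^0}$ and is $1$-far from $\mathcal P_{\tau,g^1}$. Given a key and $y$, we can guess $b$ by running the analyst for that key. With Lemma 2.2, this shows
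$$d_{\mathrm{TV}}\big((\tau,g^0,y),(\tau,g^1,y)\big)\ge\tfrac13-0.04>0.29.\tag{9}$$
We bound the same distance from above using two lemmas.

**Lemma F.1.** If $H$ and $H'$ differ in a single coordinate, which lies in $I_j$, then
$$\big\|\sqrt{Q_H}-\sqrt{Q_{H'}}\big\|_2^2=O(\xi^2r_j^2+\delta r_j),\qquad\text{where }r_j=10mw_j/|I_j|.$$

**Proof.** Write $r=r_j$. The left side is at most $2$, so we may assume $\xi r\le1$. Squared Hellinger distance is jointly convex, so we may fix the samples that come from all other coordinates.

Under $H$, the remaining coordinate contributes $k\sim\mathrm{Poi}(r)$ copies of one element. Let $P_k$ be the output density with $k$ copies. The density $P_0$ is the same under $H$ and $H'$. By the triangle inequality, it suffices to compare $\mathbf E_kP_k$ with $P_0$.

Applying Lemma 2.2 $k$ times shows that $P_k$ and $P_0$ satisfy the privacy inequality in both directions, with parameters $k\xi$ and $\delta_k=k\delta e^{k\xi}$. Let $P'_k$ be $P_k$ clipped pointwise to the interval $[e^{-k\xi}P_0,\ e^{k\xi}P_0]$. Then $\|P_k-P_k'\|_1\le2\delta_k$, and so
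$$\Big\|\sqrt{\mathbf E_kP_k}-\sqrt{\mathbf E_kP'_k}\Big\|_2^2\le2\,\mathbf E_k\delta_k=2\delta re^{\xi}e^{r(e^\xi-1)}=O(\delta r).$$
Also, $|\mathbf E_kP'_k-P_0|\le\beta P_0$ pointwise, where $\beta=\mathbf E_ke^{k\xi}-1=O(\xi r)$. Since $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$, this gives $\|\sqrt{\mathbf E_kP'_k}-\sqrt{P_0}\|_2^2\le\beta^2$. $\square$

Put $\psi(H,y)=\sqrt{Q_H(y)}$. For a function $f$ of $(H,y)$, write $\|f\|^2=\mathbf E_H\|f(H,\cdot)\|_2^2$, so that $\|\psi\|=1$. Let
$$\psi=\sum_{S\subseteq I}\psi_S$$
be the Efron–Stein decomposition in $H$. The terms are orthogonal, and $\psi_S$ depends only on $y$ and the coordinates of $H$ in $S$. Define a random set $\mathbf S\subseteq I$ by $\Pr[\mathbf S=S]=\|\psi_S\|^2$. Its law does not depend on $\tau$ or $b$, and we take it to be independent of $\tau$.

Let $H'$ be $H$ with a coordinate $\ell\in I_j$ resampled. The standard formula for influences and Lemma F.1 give
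$$\Pr[\ell\in\mathbf S]=\tfrac12\,\mathbf E\big\|\sqrt{Q_H}-\sqrt{Q_{H'}}\big\|_2^2=O(\xi^2r_j^2+\delta r_j).\tag{10}$$
For $S\subseteq I$, let $\bar S=\{v:(v,i)\in S\text{ for some }i\}$ be its set of nodes.

**Lemma F.2.** For each fixed $\tau$,
$$d_{\mathrm{TV}}\big((g^0,y),(g^1,y)\big)\le2\sqrt{\Pr_{\mathbf S}\big[\tau(\bar{\mathbf S})\text{ is not safe}\big]}.$$

**Proof.** Let $\zeta$ be the probability under the square root. Let $\varphi$ be the sum of the terms $\psi_S$ for which $\tau(\bar S)$ is safe. Then $\|\psi-\varphi\|^2=\zeta$ and $\|\varphi\|\le1$. By Cauchy–Schwarz,
$$\mathbf E_H\big\|\psi(H,\cdot)^2-\varphi(H,\cdot)^2\big\|_1\le\|\psi-\varphi\|\,\|\psi+\varphi\|\le2\sqrt\zeta.\tag{11}$$

Define $\tilde z^b\in\mathcal G$ by $\tilde z^b_{v,i}=z^b_{\tau(v)}$. Using the uniform probability measure on $\mathcal G$, the density of $(g^b,y)$ at a point $(g,y)$ is
$$\mathbf E_{z^b}\,\psi(g+\tilde z^b,y)^2.$$
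Translations preserve the uniform measure. So by (11), replacing $\psi$ with $\varphi$ changes this density by at most $2\sqrt\zeta$ in $L^1$.

After the replacement, the expression does not depend on $b$. Indeed, $\varphi^2$ is a sum of products $\psi_S\psi_{S'}$ with $\tau(\bar S)$ and $\tau(\bar S')$ both safe. For fixed $(g,y)$, such a product depends on $z^b$ only through its restriction to $\tau(\bar S)\cup\tau(\bar S')$. By Lemma 4.1(b), its expectation is the same for $b=0$ and $b=1$.

The two densities are therefore within $4\sqrt\zeta$ in $L^1$, which is $2\sqrt\zeta$ in total variation. $\square$

**Completing the proof.** Average Lemma F.2 over $\tau$, use the concavity of the square root, and compare with (9). This gives
$$\Pr_{\tau,\mathbf S}\big[\tau(\bar{\mathbf S})\text{ is not safe}\big]\ge(0.29/2)^2>0.02.$$
On the other hand, $|\bar{\mathbf S}\cap V_j|\le|\mathbf S\cap I_j|$. By Lemma 4.1(c), Markov's inequality and (10), the same probability is at most
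$$10^{-4}+\sum_j\frac{\mathbf E|\mathbf S\cap I_j|}{\rho_j|V_j|}\le10^{-4}+O\left(\sum_j\frac{(j+1)^4}{|V_j|}\left(\frac{\xi^2m^2w_j^2}{|I_j|}+\delta mw_j\right)\right).$$
So the last sum is $\Omega(1)$. Substituting the bound on $|I_j|$ from (3) proves the theorem. $\square$
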